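\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Bounded Edge Coloring and the $e/(e-1)$ Speedup\\
Threshold for Crossbars with Bounded Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a crossbar switch with unlimited input and output buffers and at most one arrival per input in each time slot. A scheduler has \emph{lag} $T$ if, for all traffic, the $k$-th departure from each output is at most $T$ slots later than in an ideal output-queued switch. The packets need not leave in the same order. Speedup 2 is known to give lag zero. We show that the threshold for bounded lag is $e/(e-1)\approx1.582$. A deterministic online scheduler with speedup $e/(e-1)+\varepsilon$ has lag $O(\varepsilon^{-3})$, independent of the number of ports. Below the threshold, a large enough switch has no finite lag, even offline. We deduce that, for bounded edge coloring of bipartite graphs with unique input bounds, the asymptotic worst-case ratio of the optimum to the degree bound is exactly $1+1/e$, and that online algorithms come arbitrarily close to this ratio.
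\end{abstract}

\section{Introduction}

In Turner's \emph{bounded edge coloring problem}~\cite{Tu}, every edge of a graph carries a positive integer \emph{bound}. Each edge must receive an integer color no smaller than its bound, and edges that meet must receive different colors. We write $C^*$ for the least possible value of the largest color. Our graphs are bipartite, with sides called \emph{inputs} and \emph{outputs}, and may have parallel edges. They satisfy the \emph{unique input bounds condition}: no two edges at an input have the same bound.

Such a graph describes the traffic of a crossbar switch. An edge is a packet, its bound is the slot in which it arrives, and its color is the slot in which it crosses. The usual benchmark is the \emph{ideal} output-queued switch, in which packets reach their outputs on arrival and every nonempty output sends one packet per slot. Turner closes his paper by suggesting that bounded edge coloring could give a lower bound on how much faster than its ports a crossbar must run to match this benchmark. We determine that factor when an additive constant delay is allowed.

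The model is as follows. There are $N$ inputs and $N$ outputs, all with unlimited buffers. In slot $t=1,2,\ldots$, at most one packet arrives at each input, and the traffic is otherwise arbitrary. A crossbar with \emph{speedup} $s\ge1$ then performs $\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ \emph{phases}, each of which moves a matching of packets from inputs to outputs. Finally, every nonempty output sends one packet. A scheduler is \emph{online} if it uses no knowledge of future arrivals. It has \emph{lag} $T$ if for all traffic, all outputs and all $k$, the $k$-th departure from the output is at most $T$ slots later than in the ideal switch.

Lag zero is the classical property of \emph{work conservation}. Lag $T$ implies that on every finite traffic pattern the mean packet delay is within $T$ of that of the ideal switch. Throughout, let
\[
\alpha=e/(e-1)=1.5819\ldots
\]

\begin{theorem}\label{upper}
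For every integer $m\ge40$ and every $N$, there is a deterministic online scheduler with speedup $\alpha+8/m$ and lag $2m^3$.
\end{theorem}

\begin{theorem}\label{lower}
For every $1\le s<\alpha$ there is an $N$ for which no scheduler with speedup $s$, online or offline, has finite lag. Even the mean delay can be forced to exceed that of the ideal switch by an arbitrary amount.
\end{theorem}

Krishna, Patel, Charny and Simcoe~\cite{KPCS} showed in 1999 that speedup 2 suffices for work conservation. Chuang, Goel, McKeown and Prabhakar~\cite{CGMP} showed that it suffices to reproduce the ideal departure time of every individual packet, and that $2-1/N$ is necessary for this with first-in first-out outputs. Comparison with the ideal switch up to a fixed delay appears, for example, in~\cite{AHK}. Giaccone, Leonardi, Prabhakar and Shah~\cite{GLPS} obtained delay guarantees below speedup 2 by restricting the traffic. We know of no earlier scheduler with a fixed speedup below 2 that has bounded lag on unrestricted traffic for all $N$.

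The gain depends on letting the scheduler choose the order in which an output serves different inputs. If that order is prescribed, a constant delay does not help, as we note in Section~2. Packets with the same input and output are interchangeable, so they can always be kept in order.

Our results also measure the quality of Turner's \emph{degree bound}. Let $\Delta$ be the maximum degree and let $\Delta_k$ be the maximum degree of the subgraph of edges with bounds at least $k$. The degree bound is $D=\max_k(k+\Delta_k-1)$, where $k$ runs up to the largest bound, and $\Delta\le D\le C^*$. Turner gave a family of graphs for which $C^*/D$ lies between $5/4$ and $4/3$ in the limit, and an offline $3/2$-approximation for $C^*$. Call a coloring algorithm online if it chooses color class $k$ knowing only the edges with bounds at most $k$.

\begin{theorem}\label{color}
For bipartite graphs with unique input bounds, the following hold.
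\begin{enumerate}
\item[(a)] For every integer $m\ge40$, a deterministic online algorithm uses no color larger than $D+\Delta/e+5D/m+2m^3$. In particular, $C^*\le(1+1/e)D+O(D^{3/4})$.
\item[(b)] For every $\varepsilon>0$ there are instances with arbitrarily large $D$ and $C^*\ge(1+1/e-\varepsilon)D$.
\end{enumerate}
\end{theorem}

Offline rounding methods for switch schedules with release times are developed in~\cite{JRS,RS,Ch}. They compare a schedule with a fractional schedule for the same crossbar. Our comparison is with the ideal switch, and the gap in part (b) is present for fractional schedules too.

Section~2 proves the lower bounds. Section~3 gives a scheduler for divisible packets that has lag zero at speedup exactly $\alpha$. Section~4 adapts it to whole packets, and Section~5 applies the result to edge coloring.

\section{Lower Bounds}

First observe that $D$ is the slot in which the ideal switch sends its last packet. If $n_k$ of an output's packets arrive in slot $k$ or later, that output finishes in slot $\max\{k+n_k-1:n_k>0\}$. By the unique input bounds condition, an input contributes to $D$ no more than the last arrival time, so the inputs do not raise the maximum.

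Fix $n\ge2$ and let $\lambda=1-1/n$. Let $D$ be a positive multiple of $n^n$, and put $t_k=(1-\lambda^k)D$ for $0\le k\le n$. We use $n$ inputs and $2n$ outputs, so $N=2n$ suffices.
\begin{itemize}
\item For $1\le k\le n$, every input receives a packet for output $k$ in each of the slots $t_{k-1}+1,\ldots,t_k$.
\item In each of the slots $t_n+1,\ldots,D$, input $i$ receives a packet for output $n+i$.
\end{itemize}
There are $nD$ packets. Output $k\le n$ receives $n(t_k-t_{k-1})=D-t_{k-1}$ of them, so in the ideal switch it is busy exactly in slots $t_{k-1}+1,\ldots,D$. The other outputs also finish in slot $D$. Thus $D$ is the degree bound. (A similar geometric progression appears in the lower bound for online preemptive scheduling in~\cite{CVW}.)

We now count as in Turner's matching bound. A phase in slot $t$ moves at most one packet for each $k\in\{1,\ldots,n\}$ with $t_{k-1}<t$. Up to slot $t_n$ this is because only those outputs have received packets, and afterwards it is because there are only $n$ inputs. Hence, for $C\ge D$, the number of packets that have crossed by the end of slot $C$ is at most
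\begin{equation}\label{count}
\sum_{k=1}^n\bigl(s(C-t_{k-1})+1\bigr)=sn(C-\lambda^nD)+n .
\end{equation}
If all $nD$ packets have crossed, then
\[
C\ge(1/s+\lambda^n)D-1 .
\]
Since $\lambda^n\to1/e$, taking $s=1$ proves Theorem~\ref{color}(b).

If $s<\alpha$, fix $n$ with $1/s+\lambda^n>1$ and let $D$ grow. Then $C-D$ is unbounded, so no lag is finite. For the mean delay, note that the total delay is the sum, over slots, of the number of packets present at the end of the slot. The real switch never holds fewer packets than the ideal one. At the end of slot $D$ the ideal switch is empty, while by \eqref{count} the real one holds $\Omega(D)$ packets, of which at most $2n$ leave per slot. So the total delay exceeds the ideal by $\Omega(D^2)$, and the mean by $\Omega(D)$. This proves Theorem~\ref{lower}.

A triangular pattern in the style of~\cite{CGMP} shows why the departure order must be left free. In slot $j\le n$, let inputs $j,\ldots,n$ each receive a packet for output $j$. A first-in first-out ideal switch that breaks ties by input number sends all packets of input $i$ in slot $i$. If each individual packet must leave within $T$ slots of that time, a phase in slot $t\le n+T$ can move at most $\min\{t,n+T+1-t\}$ packets. For fixed $s$ and $T$ this allows $sn^2/4+O(n)$ packets in all. There are $n(n+1)/2$, so large $n$ forces $s\ge2$.

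\section{Scheduling Divisible Packets}

The scheduler is built on reservations. Each output reserves part of its future capacity for each of its packets, and spreads the reservation evenly over the time that the ideal switch needs to clear that output's backlog. Reservations at different outputs may compete for the same input. Each input therefore discounts overlapping reservations, and keeps its backlog below their discounted value.

Fix $M>0$ and $0\le\delta<1$, and let $\gamma=\alpha+\delta$. Define the \emph{discount function} $\phi$ by $\phi(0)=0$ and the right derivative
\[
\phi'(r)=
\begin{cases}
1-(1-\delta)\dfrac{e^{r/M}-1}{e-1}, & 0\le r<M,\\[2mm]
0, & r\ge M.
\end{cases}
\]
Exponential functions of this kind are familiar from the literature on online matching that began with~\cite{KVV}. The function $\phi$ is concave and nondecreasing, $\phi(r)\le r$, and every nonzero value of $\phi'$ exceeds $\delta$. Its essential property is
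\begin{equation}\label{ode}
\phi(r)+M\bigl(1-\phi'(r)\bigr)\le\gamma\min\{r,M\}.
\end{equation}
Indeed, with $a=1+(1-\delta)/(e-1)\le\alpha$, the left side equals $ar$ for $r<M$ and $(a+\delta)M$ for $r\ge M$.

The \emph{state} of an input is a finite set of packets. Each packet $p$ has an \emph{amount} $z_p\ge0$ still to be moved, a \emph{weight} $w_p\ge0$, which is the size of its reservation, and a \emph{horizon} $h_p>0$. For a set $A$ of these packets, write $z(A)=\sum_{p\in A}z_p$, and likewise for other vectors. Define
\[
R_A(\tau)=\sum_{p\in A:\ h_p>\tau}\frac{w_p}{h_p},
\qquad
f(A)=\int_0^\infty\phi\bigl(R_A(\tau)\bigr)\,d\tau .
\]
The state is \emph{safe} if $z(A)\le f(A)$ for every $A$. Removing packets preserves safety. In a safe state, $z_p\le f(\{p\})\le w_p$ for every $p$.

We also need a dual form of safety. A \emph{price} is a nondecreasing function $\sigma:[0,\infty)\to[0,1]$ that takes finitely many values and is eventually 1. Its running mean $\bar\sigma(h)=\frac1h\int_0^h\sigma$ is nondecreasing and lies in $[\sigma(0),1]$. Let $\phi^*(y)=\max_{r\ge0}(\phi(r)-yr)$, so that $\phi^*(1)=0$, and put
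\[
\Psi(\sigma)=\int_0^\infty\phi^*(\sigma(\tau))\,d\tau,
\qquad
U(\sigma)=\sum_p\bigl(z_p-w_p\bar\sigma(h_p)\bigr)^+ ,
\]
where $y^+=\max\{y,0\}$. Note that $\Psi$ does not depend on the state. Integrating $\phi(R_A)\le\phi^*(\sigma)+\sigma R_A$ gives
\begin{equation}\label{dual}
f(A)\le\Psi(\sigma)+\sum_{p\in A}w_p\bar\sigma(h_p).
\end{equation}
The function $\sigma_A(\tau)=\phi'(R_A(\tau))$ is a price, and by concavity it makes \eqref{dual} an equality. Since $z(A)\le U(\sigma_A)+\sum_{p\in A}w_p\bar\sigma_A(h_p)$, we get
\begin{equation}\label{back}
z(A)\le f(A)+U(\sigma_A)-\Psi(\sigma_A).
\end{equation}

\begin{lemma}\label{equiv}
A safe state has $U(\sigma)\le\Psi(\sigma)$ for every price $\sigma$. Conversely, a state with $U(\sigma_A)\le\Psi(\sigma_A)$ for every $A$ is safe.
\end{lemma}

\begin{proof}
For the first claim, apply \eqref{dual} to the set of packets whose terms in $U(\sigma)$ are positive. The second claim follows from \eqref{back}.
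\end{proof}

Say that a state has \emph{excess at most $\mu$} if
\[
U(\sigma)\le\Psi(\sigma)+\mu\,(1-\sigma(0))\quad\text{for every price }\sigma.
\]
So a state is safe exactly when it has excess at most 0. The next two lemmas show that arrivals create little excess and that one round of service removes it.

\begin{lemma}\label{arrive}
A bound on the excess remains valid when horizons are increased. Adding a packet of amount 1 and weight 1, with any horizon, raises the bound by at most 1.
\end{lemma}

\begin{proof}
Larger horizons cannot increase $U(\sigma)$, since $\bar\sigma$ is nondecreasing. The new packet adds $1-\bar\sigma(h_p)\le1-\sigma(0)$.
\end{proof}

\begin{lemma}\label{serve}
Suppose a state has excess at most $M$ and all its horizons are at least 1. Then there are numbers $x_p$ such that
\begin{enumerate}
\item[(i)] $0\le x_p\le\min\{z_p,\gamma w_p/h_p\}$ and $\sum_px_p\le\gamma M$;
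\item[(ii)] $x_p=z_p$ whenever $h_p=1$;
\item[(iii)] the packets with $h_p>1$ form a safe state when given the new amounts $z_p-x_p$, weights $w_p(1-1/h_p)$ and horizons $h_p-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_p=w_p/h_p$ and $g(A)=\int_1^\infty\phi(R_A(\tau))\,d\tau$. The update in (iii) replaces $R_A(\tau)$ by $R_A(\tau+1)$, so $g$ is the function $f$ of the new state. Also, $g(\{p\})=0$ when $h_p=1$. Given (i), both (ii) and (iii) will therefore follow from
\begin{equation}\label{goal}
z(A)-x(A)\le g(A)\quad\text{for all }A.
\end{equation}
The function $g$ is nonnegative, monotone and submodular. This is because, for each $\tau$, its integrand is a nondecreasing concave function of a nonnegative additive set function.

We have $R_A(\tau)=r(A)$ on $[0,1)$. So \eqref{back}, the bound on the excess and \eqref{ode} give
\begin{equation}\label{key}
z(A)\le g(A)+\phi(r(A))+M\bigl(1-\phi'(r(A))\bigr)\le g(A)+\gamma\min\{r(A),M\}.
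\end{equation}

Start with $x_p=\min\{z_p,\gamma r_p\}$. This satisfies \eqref{goal}: for $A'=\{p\in A:x_p<z_p\}$, inequality \eqref{key} gives
\[
z(A)-x(A)=z(A')-\gamma r(A')\le g(A')\le g(A).
\]
Now take the packets in turn, and lower each $x_p$ as far as $x_p\ge0$ and \eqref{goal} permit. Call a set \emph{tight} if \eqref{goal} holds for it with equality. Tight sets stay tight during this process, so at the end each packet with $x_p>0$ lies in a tight set. By submodularity, a union of tight sets is tight. Hence a single tight set $A$ contains all these packets, and \eqref{key} gives $\sum_px_p=z(A)-g(A)\le\gamma M$.
\end{proof}

The last step is the usual greedy argument for polymatroids, and it takes one submodular minimization per packet~\cite[Chapters 44 and 45]{Sch}.

Suppose now that packets are \emph{divisible}. In each slot the crossbar may move any fractions of packets that total at most $s$ at each port. Each output then sends one unit, or all that it holds if that is less.

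\begin{theorem}\label{fluid}
For divisible packets and every $N$, there is a deterministic online scheduler with speedup $\alpha$ under which each output sends a full unit in every slot in which it does so in the ideal switch.
\end{theorem}

\begin{proof}
Take $M=1$ and $\delta=0$. In a given slot, let $Q_j$ be the number of packets at output $j$ of the ideal switch just after the arrivals. We maintain that, at the end of the slot, all states are safe, and the packets for $j$ have horizon $Q_j-1$ and total weight at most $(Q_j-1)^+$.

At the start of a slot, give each new packet amount 1 and weight 1, and give all packets for $j$ the current value $Q_j$ as their horizon. No horizon decreases, and the weights for $j$ total at most $Q_j$. By Lemma~\ref{arrive}, each input has excess at most 1. Apply Lemma~\ref{serve} at each input and move $x_p$ of each packet $p$.

An input moves at most $\alpha$, and output $j$ receives at most $\alpha\sum w_p/Q_j\le\alpha$. If $Q_j\ge1$, the new weights for $j$ total at most $Q_j-1$, which restores the invariant. Since amounts are at most weights in a safe state, at most $Q_j-1$ units for $j$ remain at the inputs. The real switch contains at least $Q_j$ units for $j$, so output $j$ has a full unit to send.
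\end{proof}

The count \eqref{count} also holds for divisible packets, so $\alpha$ cannot be reduced.

\section{Scheduling Whole Packets}

Rounding a fixed fractional schedule online could let errors accumulate. We instead round the \emph{state} at regular intervals and continue from the rounded state. The rounding error turns out to have the same effect on the excess as a few additional arrivals, so Lemma~\ref{serve} removes it in the next round.

Fix an integer $m\ge40$, and set
\[
\delta=1/m,\qquad K=2m^2,\qquad L=m^3,\qquad M=L+K .
\]
Then $\gamma M\le1.7m^3$. \emph{Frame} $t$ consists of slots $(t-1)L+1,\ldots,tL$, and horizons are now measured in frames. At the end of frame $t$ we choose a \emph{batch} $H_t$ of packets, to be moved during frame $t+1$. Let $a_j(t)$ be the number of arrivals for output $j$ in frame $t$, and define
\[
Q_j(0)=0,\qquad Q_j(t)=(Q_j(t-1)-L)^++a_j(t).
\]
By induction, the ideal switch holds at least $(Q_j(t)-L)^+$ packets for $j$ at the end of frame $t$.

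We use two classical facts. By K\H{o}nig's theorem, a bipartite multigraph of maximum degree $d$ splits into $d$ matchings. The second fact is \emph{laminar rounding}. A family of sets is laminar if any two members are disjoint or nested. Given two laminar families on a finite set $P$ and a vector $x\in[0,1]^P$, there is a vector $\xi\in\{0,1\}^P$ with
\[
\lfloor x(S)\rfloor\le\xi(S)\le\lceil x(S)\rceil
\]
for every $S$ in either family. This holds because the incidence matrix of the two families is totally unimodular~\cite[Theorem 41.11]{Sch}.

Suppose one of the families contains all prefixes of some list, and numbers $v_p\in[0,V]$ are nonincreasing along that list. Then, summing over the list,
\begin{equation}\label{abel}
\sum_p(x_p-\xi_p)v_p=\int_0^V(x-\xi)\bigl(\{p:v_p>y\}\bigr)\,dy\le V.
\end{equation}
This use of sorted lists follows Shmoys and Tardos~\cite{ST}.

Our first task is to choose horizons so that distinct values are well separated. Let $\Gamma_t$ be the set of real $h\ge1$ for which there is an integer $k$, possibly negative, such that $h\le m2^k$ and $t+h$ is an integer multiple of $2^k$. Note that $1\in\Gamma_t$. If $h<h'$ belong to $\Gamma_t$, with exponents $k$ and $k'$, then $h'-h\ge2^{\min\{k,k'\}}\ge h/m$. Consequently
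\begin{equation}\label{sep}
h'-h\ge h'/(2m).
\end{equation}
Let $h_j(t)$ be the largest member of $\Gamma_t$ that is at most $\max\{1,Q_j(t)/M\}$.

\begin{lemma}\label{grid}
We have $h_j(t)\ge(1-2/m)Q_j(t)/M$ and $h_j(t+1)\ge h_j(t)-1$.
\end{lemma}

\begin{proof}
Let $\beta=\max\{1,Q_j(t)/M\}$, and let $k$ be the least integer with $m2^k\ge\beta$. Then $2^k<2\beta/m$, so the largest $h\le\beta$ for which $t+h$ is a multiple of $2^k$ exceeds $(1-2/m)\beta$. The number $\max\{h,1\}$ belongs to $\Gamma_t$ and is at most $\beta$. This proves the first claim.

The second claim is trivial if $h_j(t)\le2$. Otherwise $h_j(t)-1$ belongs to $\Gamma_{t+1}$, with the same exponent, and it is at most $Q_j(t)/M-1\le Q_j(t+1)/M$.
\end{proof}

Separation allows us to cut down large weights at no cost. This will limit the rounding error at the outputs.

\begin{lemma}\label{cap}
Suppose a state is safe and any two of its horizons $h<h'$ satisfy \eqref{sep}. Then it remains safe when every weight $w_p$ is replaced by $\min\{w_p,Kz_p\}$.
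\end{lemma}

\begin{proof}
Let $\sigma$ be one of the prices $\sigma_A$ of the new state. It changes value only at horizons, so for each packet $p$ it is constant on $[h_p-h_p/(2m),h_p)$. If its value there is 0, then $\bar\sigma(h_p)=0$, since $\sigma$ is nondecreasing. Otherwise its value there exceeds $\delta$, and $\bar\sigma(h_p)\ge\delta/(2m)=1/K$.

Consider a packet whose weight was reduced. Its term in $U(\sigma)$ equals $z_p$ in both states in the first case, and equals 0 in both states in the second. Hence $U(\sigma)$ is the same for the two states. By the first half of Lemma~\ref{equiv} it is at most $\Psi(\sigma)$, and by the second half the new state is safe.
\end{proof}

The next lemma rounds the states of all inputs together. A packet either crosses or is restored to amount 1. In the latter case its weight is scaled up in the same proportion.

\begin{lemma}\label{round}
Suppose every input has a safe state in which packet $p$ has amount $1-x_p$, weight $\kappa_p(1-x_p)$ and horizon $h_p$, where $0\le x_p<1$ and $1\le\kappa_p\le K$. Suppose also that the $x_p$ total at most $\gamma M$ at each input. Then there are $\xi_p\in\{0,1\}$ such that
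\begin{enumerate}
\item[(i)] at each input and each output, $\sum\xi_p\le\sum x_p+1$;
\item[(ii)] at each output, $\sum(1-\xi_p)\kappa_p\le\sum(1-x_p)\kappa_p+K$;
\item[(iii)] at each input, the packets with $\xi_p=0$, given amount 1, weight $\kappa_p$ and horizon $h_p$, form a state of excess at most $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
At each output, list the packets in nonincreasing order of $\kappa_p$. The first laminar family consists of all prefixes of these lists.

At each input, sort the packets in nondecreasing order of horizon and cut them into consecutive groups, closing a group as soon as its $x$-sum reaches $m$. Each group has $x$-sum less than $m+1$, and there are at most $1.7m^2+1$ groups. List each group in nondecreasing order of $\kappa_p$. The second family consists of all prefixes of these lists, together with the set of all packets at each input.

Apply laminar rounding. Part (i) is immediate, and (ii) is \eqref{abel} with $v_p=\kappa_p$.

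For (iii), fix an input and a price $\sigma$, and put $u_p=(1-\kappa_p\bar\sigma(h_p))^+$. Before rounding, $U(\sigma)=\sum(1-x_p)u_p\le\Psi(\sigma)$. After rounding, $U(\sigma)=\sum(1-\xi_p)u_p$. It therefore suffices to prove
\begin{equation}\label{err}
\sum_p(x_p-\xi_p)u_p\le K(1-\sigma(0)).
\end{equation}

Consider one group. Let $a$ and $b$ be the least and greatest values of $\bar\sigma(h_p)$ in it, and put $v_p=(1-\kappa_pb)^+$. These numbers lie in $[0,1-\sigma(0)]$ and are nonincreasing along the group's list. The function $y\mapsto(1-\kappa_py)^+$ has slope $-\kappa_p$ for $y<1/\kappa_p$ and is constant afterwards, so
\[
0\le u_p-v_p\le\int_a^b\min\{K,1/y\}\,dy .
\]
Write $u_p=v_p+(u_p-v_p)$ and apply \eqref{abel} to the first term. The group contributes at most
\[
(1-\sigma(0))+(m+1)\int_a^b\min\{K,1/y\}\,dy
\]
to the left side of \eqref{err}.

Since $\bar\sigma$ is nondecreasing, the intervals $[a,b]$ of different groups have disjoint interiors, and all lie in $[\sigma(0),1]$. The integrand is nonincreasing, so its mean over $[\sigma(0),1]$ is at most its mean over $[0,1]$, which is $1+\ln K$. The left side of \eqref{err} is therefore at most
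\[
\bigl(1.7m^2+1+(m+1)(1+\ln(2m^2))\bigr)(1-\sigma(0)).
\]
For $m\ge40$ the first factor is at most $2m^2=K$.
\end{proof}

We can now describe the scheduler. A packet is \emph{waiting} if it has arrived and has not been put in a batch. The state of an input consists of its waiting packets. At the end of frame $t$, do the following.
\begin{enumerate}
\item Give each new packet amount 1 and weight 1. Set the horizon of every waiting packet for output $j$ to $h_j(t)$.
\item Apply Lemma~\ref{serve} at each input and update the states as described there. Put the packets with $x_p=1$ in $H_t$.
\item For each remaining packet, let $\kappa_p=\min\{K,w_p/(1-x_p)\}$, using its updated weight. Replace that weight by $\kappa_p(1-x_p)$.
\item Apply Lemma~\ref{round}. Add the packets with $\xi_p=1$ to $H_t$, and give each of the others amount 1 and weight $\kappa_p$.
\end{enumerate}

\begin{lemma}\label{batch}
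The scheduler is well defined, and every batch has maximum degree at most $(\alpha+8/m)L$. For each output $j$, the batches $H_1,\ldots,H_t$ together contain at least as many packets for $j$ as the ideal switch sends from $j$ in the first $t$ frames.
\end{lemma}

\begin{proof}
We show by induction that the following hold after the steps for frame $t$.
\begin{itemize}
\item Every input has excess at most $K$.
\item Every waiting packet for $j$ has amount 1, weight at least 1 and horizon $h_j(t)-1>0$.
\item The weights of the waiting packets for $j$ total at most $(Q_j(t)-L)^+$.
\end{itemize}
Initially there are no packets. Assume the three statements for frame $t-1$.

Step 1 lowers no horizon, by Lemma~\ref{grid}, and adds at most $L$ packets at each input. By Lemma~\ref{arrive} the excess is then at most $K+L=M$, so Lemma~\ref{serve} applies. At this point the weights for $j$ total at most $Q_j(t)$.

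After step 2 the states are safe, so $\kappa_p\ge1$. Subtracting 1 from two horizons preserves \eqref{sep}, so by Lemma~\ref{cap} the states are still safe after step 3. Thus Lemma~\ref{round} applies, and the first two statements follow.

If $h_j(t)=1$, step 2 puts all packets for $j$ in the batch, and the third statement is trivial. Otherwise $h_j(t)\le Q_j(t)/M$, so after step 2 the weights for $j$ total at most
\[
Q_j(t)\bigl(1-1/h_j(t)\bigr)\le Q_j(t)-M .
\]
Step 3 does not increase this total, and step 4 adds at most $K$. The result is at most $Q_j(t)-L$, which completes the induction.

Since all weights are at least 1, at most $(Q_j(t)-L)^+$ packets for $j$ are left waiting. The ideal switch still holds at least that many. This proves the last claim of the lemma.

It remains to bound the degrees. The $x_p$ of step 2 total at most $\gamma M$ at an input. At output $j$ they total at most $\gamma Q_j(t)/h_j(t)$, which is at most $\gamma M/(1-2/m)$ by Lemma~\ref{grid}. By Lemma~\ref{round}(i), the degrees in $H_t$ are at most
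\[
\Bigl(\alpha+\frac1m\Bigr)\frac{m+2}{m-2}\,L+1\le\Bigl(\alpha+\frac8m\Bigr)L,
\]
where the inequality uses $m\ge40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $s=\alpha+8/m$. Each frame has at least $\lfloor sL\rfloor$ phases. By Lemma~\ref{batch} and K\H{o}nig's theorem, $H_t$ can be moved during frame $t+1$.

Fix an output, and let $\theta_1<\theta_2<\cdots$ be its departure slots in the ideal switch. If $\theta_k$ lies in frame $t$, then by Lemma~\ref{batch} the real output has received at least $k$ packets by slot $(t+1)L\le\theta_k+2L$. By induction on $k$, it has sent at least $k-1$ packets before slot $\theta_k+2L$. So it sends its $k$-th packet no later than that slot.
\end{proof}

The main work in a frame is one submodular minimization per waiting packet, one laminar rounding (a network flow computation) and one bipartite edge coloring. This takes polynomial time if real arithmetic and exponentials are counted as unit operations.

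\section{Online Bounded Edge Coloring}

We now prove Theorem~\ref{color}(a). Treat the graph as a traffic pattern and simulate the scheduler of Section~4, with $s=\alpha+8/m$. Without speedup we can color only part of each batch on time, and we keep the rest in a \emph{reserve}. At the end of frame $t$, assign the colors $tL+1,\ldots,(t+1)L$ as follows.
\begin{itemize}
\item If $H_t$ is nonempty, apply laminar rounding to the constant vector $1/s$ on $H_t$, using the stars at the inputs and the stars at the outputs. The selected subgraph has maximum degree at most $L$. Color it with these $L$ colors, and put the rest of $H_t$ in the reserve.
\item If $H_t$ is empty, split the reserve into as many matchings as its maximum degree. Color the first $L$ of them in order, or all of them if there are fewer.
\end{itemize}
Every edge considered at this time has bound at most $tL$. So the coloring respects the bounds, and the algorithm is online.

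Let $F=\lceil D/L\rceil$. The ideal switch finishes in slot $D$, so by Lemma~\ref{batch} every edge belongs to one of $H_1,\ldots,H_F$. A vertex of degree $d$ in a batch contributes at most $(1-1/s)d+1$ of those edges to the reserve. The maximum degree of the reserve is therefore never more than $(1-1/s)\Delta+F$.

Each color after $(F+1)L$ reduces this maximum degree by one, until the reserve is empty. Since $1-1/s\le1/e+4/m$ and $\Delta\le D$, the largest color is at most
\[
(F+1)L+(1-1/s)\Delta+F\le D+\Delta/e+5D/m+2m^3 .
\]
Taking $m=\max\{40,\lceil D^{1/4}\rceil\}$ gives the bound on $C^*$ and completes the proof of Theorem~\ref{color}.

Since $D\le C^*$, for every $\varepsilon>0$ there is an online algorithm for these graphs whose largest color is at most $(1+1/e+\varepsilon)C^*+O(\varepsilon^{-3})$.

\section{Closing Remarks}

The lag in Theorem~\ref{upper} depends on neither the traffic nor the size of the switch, but it is far too large for practical use. We have not tried to optimize it. The main question left open is whether lag zero can be achieved for whole packets, for all $N$, at some fixed speedup below 2. By Theorem~\ref{fluid}, any obstacle above $e/(e-1)$ would have to come from the indivisibility of packets and phases.

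For bounded edge coloring, our upper bound uses the unique input bounds condition to limit the arrivals in a frame. We do not know the worst-case value of $C^*/D$ without it. We also do not know whether an online algorithm can beat the asymptotic ratio $1+1/e$ when it is compared with $C^*$ rather than with $D$.

\end{document}
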